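# The best rate of local discrete-time schemes for estimating the speed of a reversible diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual approximate quasi-likelihood estimators for diffusions evaluate the coefficients and their derivatives at the observations. The Local Linearization estimators of Jimenez also evaluate them along an approximate mean path, with an arbitrarily small step. This paper determines the best accuracy that any estimator can draw from that information, for the speed parameter of a stationary reversible diffusion completely observed at $M$ instants with a fixed lag. The models have a spectral gap, isolated slow modes visible in the first coordinate, and certain bounded fourth moments. No common bound is imposed on their dimension or on the derivatives of their coefficients. Over such a class the minimax rate is $M^{-\gamma+o(1)}$, where $\gamma<1/2$ is given by a harmonic measure in a slit disc, whereas unrestricted access to the coefficients gives $M^{-1/2}$. The exponent is attained by an estimator that uses the coefficients only at the observations and needs no knowledge of the spectrum. For each fixed model of this kind with discrete spectrum, the same estimator has error at most $M^{-1/2+o(1)}$.

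## 1 Introduction

The transition law of a diffusion is seldom explicit, so most estimators from discrete observations rest on an approximation to it or to its moments. Well-known examples use the Euler scheme (Florens-Zmirou 1989), the Local Linearization (LL) scheme (Shoji & Ozaki 1998), or Itô–Taylor expansions (Kessler 1997, Huang 2011). They need the coefficients and some derivatives only at the observed points, and they are in general inconsistent when the lag is fixed. Estimators based on exact moments or eigenfunctions avoid this bias (Bibby & Sørensen 1995, Kessler & Sørensen 1999), but they depend on the coefficients in the whole space.

Jimenez (2012a) proposed to reduce the bias by taking several steps between consecutive observations. In the LL implementation of that idea, each step linearizes the equation at the current approximate mean. The coefficients are thus read along one deterministic path from each observation. Estimators using no more than this information will be called *path-local*. The question considered here is how accurate they can be, whatever the stepsize, the order of the scheme or the contrast function.

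Some related results are known. The moment conditions of Hansen & Scheinkman (1995) are exact at any lag and, for reversible diffusions, use the generator only at the observations. They are unchanged when the generator is multiplied by a constant, so they cannot estimate that constant, which is the speed of the process. Formulas involving several lags raise the order of the bias for small lags (Stanton 1997), at a high price in variance (Fan & Zhang 2003). Spectral and Bayesian methods work at a fixed lag by estimating eigenfunctions or coefficients (Gobet et al. 2004, Crommelin & Vanden-Eijnden 2011, Nickl 2024), with rates known in fixed dimension under smoothness bounds. To our knowledge, no lower bound for path-local estimators has been given.

In this paper, the minimax exponent of path-local estimators of the speed is found for a class of reversible diffusions defined by spectral and moment conditions, in which dimension and smoothness constants are unrestricted. The exponent $\gamma$ is always below $1/2$, and it can be arbitrarily small for distant observations. It is attained without any step between observations. Hence, on this class, the information used by the conventional schemes suffices to remove their bias at a polynomial rate, and refinement along the mean path does not improve the exponent.

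Several ideas in the proofs come from elsewhere. The passage through a modulus of continuity follows Donoho & Liu (1991). Fitting a positive spectral measure to the autocovariances of a reversible chain is due to Berg & Song (2023). Power laws are familiar in analytic continuation (Trefethen 2020, Brown & Grabovsky 2024), and the ordering of the sheets of a Riemann surface by size is modelled on Hermite–Padé approximation (Nuttall 1984).

Section 2 defines the models, the estimators and the exponent. Section 3 proves the lower bound, and Section 4 constructs an estimator that attains it. Section 5 compares these results with the estimators based on exact and on LL moments.

## 2 Notation and preliminaries

Consider the equation
$$
dx(t)=\theta f(x(t))\,dt+\sqrt\theta\,G(x(t))\,dw(t),\qquad x(t)\in\mathbb R^d, \tag{1}
$$
with unknown speed $\theta\in[1,2]$. A *model* is a pair $(f,G)$ of smooth functions with bounded derivatives of each positive order, such that $GG^\top$ is uniformly positive definite and (1) is reversible with respect to a probability $\mu$. These bounds may depend on the model. The process is stationary, the lag $\delta>0$ is fixed, and the data are $Z=(z_0,\dots,z_{M-1})$ with $z_k=x(k\delta)$.

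Let $A$ be the generator for $\theta=1$ and put $B=-\delta A$, so that the transition operator is $e^{-\theta B}$. Fix an integer $q\ge1$ and set
$$
n=2q+1,\qquad \psi_j=B^jx^1\quad(0\le j\le q),
$$
where $x^1$ is the first coordinate. In particular $\psi_1=-\delta f^1$. Let $\nu$ be the spectral measure of $\theta B$ in $L^2(\mu)$ for the vector $x^1-\mu(x^1)$.

For $0<\lambda<\Lambda$ and $K\ge1$, denote by $\mathcal C=\mathcal C_q(\lambda,\Lambda,K)$ the set of triples $(f,G,\theta)$, of any dimension, such that:

- **(C1)** on the functions with mean zero, the spectrum of $\theta B$ lies in $[1/K,\infty)$ and has at most $K$ points below $\Lambda$;
- **(C2)** $\mu(\psi_j^4)\le K$ for $0\le j\le q$;
- **(C3)** $\nu((0,\lambda])\ge1/K$.

By (C2) and Itô's formula, $x^1$ is in the domain of $B^q$. The spectral theorem then gives $\operatorname{Cov}(\psi_j(z_0),\psi_l(z_k))=c_{j+l,k}(\theta,\nu)$, where
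$$
c_{j,k}(\theta,\nu)=\int (s/\theta)^j e^{-ks}\,\nu(ds),\qquad 0\le j\le 2q,\quad k\ge0. \tag{2}
$$

For equation (1), the order-$\beta$ LL recursion of Jimenez (2012a), with $\beta=1,2$ and stepsizes $h_l$, computes approximate means from $y_0=z$ by
$$
y_{l+1}=y_l+\int_0^{h_l}e^{\theta f'(y_l)(h_l-t)}\Big\{\theta f(y_l)+\frac{(\beta-1)\theta^2t}{2}\sum_{a,b}\big((GG^\top)^{ab}\partial_a\partial_bf\big)(y_l)\Big\}dt. \tag{3}
$$
The approximate variances use the coefficients and their derivatives at the same nodes. Let $\mathcal P(z)$ consist of all these nodes, for all $\theta$, $\beta$ and stepsizes, together with the forward orbit of $\dot y=f(y)$ from $z$.

**Definition 1.** An estimator assigns a measurable function of $Z$ to each model. It is *path-local* if it takes the same value at $Z$ for any two models whose coefficients agree on a neighbourhood of $\mathcal P(z_0)\cup\dots\cup\mathcal P(z_{M-1})$.

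With a fixed rule for breaking ties, this includes the Euler, Shoji–Ozaki, Kessler and Huang estimators, and the LL estimators of Jimenez for every stepsize. It also allows derivatives of all orders and any pooling of information between observations.

The rate is defined as follows. For $\zeta=\sigma+it$ with $\sigma\ge0$, let $\omega(\zeta)=\omega_\Lambda(\zeta)$ be the harmonic measure of the segment $[0,e^{-\Lambda/n}]$ in the unit disc slit along that segment, evaluated at $e^{-\zeta/n}$. Put
$$
\boxed{\ \gamma=\gamma_q(\lambda,\Lambda)=\tfrac12\big(1-\omega_\Lambda(\lambda+2\pi iq)\big).\ } \tag{4}
$$
The function $\omega$ is continuous, even in $t$ and $2\pi in$-periodic. It is $0$ for $\sigma=0$ and $1$ on the rays $[\Lambda,\infty)+2\pi in\mathbb Z$. Elsewhere it is harmonic with values in $(0,1)$. It is superharmonic for $\sigma>0$ and tends uniformly to $1$ as $\sigma\to\infty$. See Ransford (1995) for the potential theory used below.

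**Lemma 2.** *The function $\omega(\sigma+it)$ is nonincreasing in $t\in[0,\pi n]$, and strictly increasing in $\sigma$ when $0<t\le\pi n$. For $a>0$,*
$$
0\le\omega_{\Lambda+a}(\zeta+a)-\omega_\Lambda(\zeta)\le a/\Lambda. \tag{5}
$$
*Moreover, $0<\gamma<1/2$ and*
$$
1-\frac\lambda\Lambda\le2\gamma\le1-\frac\lambda\Lambda+\frac{2n}\Lambda,\qquad
\gamma\ge\frac1\pi\arctan\frac{\cos(\pi/2n)}{\sinh(\lambda/2n)}. \tag{6}
$$

**Proof.** For $0<t_0<\pi n$, the function $\omega(\sigma+it)-\omega(\sigma+i(2t_0-t))$ is bounded and superharmonic in the half-strip $t_0-\pi n<t<t_0$, and it vanishes on the boundary. So it is nonnegative, which gives the monotonicity in $t$. The function $\omega(\zeta+a)-\omega(\zeta)$ is superharmonic off the rays, zero on them and positive for $\sigma=0$. So it is positive off the rays.

The maximum principle also gives $\omega\le\sigma/\Lambda$, and thus the first inequality in (6). The difference in (5) is harmonic off the rays, zero on them, and between $0$ and $a/\Lambda$ for $\sigma=0$. This proves (5).

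Let $r=e^{-\Lambda/n}$ and let $g$ be the Green function of $\mathbb C\setminus[0,r]$ with pole at infinity. For $|\xi|\ge r$ it satisfies $\ln(|\xi|/r)\le g(\xi)\le\ln(6|\xi|/r)$. Hence $1-\omega(\zeta)\le n\,g(e^{-\zeta/n})/\Lambda$, which gives the second inequality in (6).

Finally, in the half-strip $0<t<2\pi n$, the function $1-\omega$ dominates the harmonic measure of the short side, namely $\frac2\pi\arctan\big(\sin(t/2n)/\sinh(\sigma/2n)\big)$. Taking $t=2\pi q$ completes the proof. ∎

Both main proofs use the following notation. Given $N_m\to\infty$ and locally integrable functions $F=(F_m)$ on a plane domain, of at most exponential size in $N_m$, put
$$
[F](\zeta)=\inf_{r>0}\ \limsup_{m\to\infty}\ \frac1{N_m}\ln\int_{|\xi-\zeta|<r}|F_m(\xi)|\,d\mathrm{Area}(\xi).
$$
This function is upper semicontinuous, and $[F+H]\le\max([F],[H])$. Multiplication by locally uniformly bounded functions does not increase it. If $[F]<a$ on a compact set, the integral of $|F_m|$ over that set is eventually at most $e^{aN_m}$.

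Where the $F_m$ are holomorphic, the mean value inequality allows integrals to be replaced by suprema. There $[F]$ is subharmonic or identically $-\infty$. Indeed, a harmonic function exceeding $[F]$ on a circle eventually exceeds $N_m^{-1}\ln|F_m|$ on that circle, and hence inside it.

## 3 Lower bound for path-local estimators

First, two speeds are found whose covariances (2) are much closer than the speeds themselves. They are then realized in models where a path-local estimator learns essentially nothing beyond the values of $\psi_0,\dots,\psi_q$.

### 3.1 Nearly equal covariance sequences

**Lemma 3.** *Let $0<\varepsilon<1-2\gamma$. There is a constant $C$ with the following property. Suppose that*
$$
g_j(\zeta)=\sum_{k\ge0}g_{j,k}e^{-k\zeta},\qquad F(\zeta)=\sum_{j=0}^{2q}\zeta^jg_j(\zeta),\qquad g_{j,k}\in[-1,1],
$$
*and that $|F(s)|\le\eta s^{2q}$ for all $s\ge\Lambda$, where $\eta>0$. Then $|g_j(s)|\le C\eta^{1-2\gamma-\varepsilon}$ for all $j$ and all $s\ge\lambda$.*

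**Proof.** The $g_j$ are uniformly bounded on $[\lambda,\infty)$. It therefore suffices to prove the bound eventually along any sequence $F_m$ with $\eta_m=e^{-N_m}\to0$.

On $\sigma>0$, the function $[F]$ is nonpositive, even in $t$, and subharmonic or identically $-\infty$. The two-constants theorem, applied in small discs slit along $[\Lambda,\infty)$, gives $[F]\le-1$ on this ray. Since the $g_j$ have period $2\pi i$, the $n$-th difference of $F_m$ with step $2\pi i$ vanishes. Thus
$$
[F](\zeta)\le\max_{1\le l\le n}[F](\zeta-2\pi il). \tag{7}
$$

Fix $a>0$, put $U=[F]+\omega-a\sigma$, and suppose that $D=\sup_{|t|\le\pi n}U$ is positive. Because $U\le\omega-a\sigma$, this supremum is attained. It is not attained on the ray, where $U<0$.

If $\pi n<t<\pi n+\pi$, all the points on the right of (7) lie in the strip $|t|\le\pi n$, and the one with $l=n$ is farthest from the real axis. By Lemma 2 and periodicity,
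$$
\omega(\zeta-2\pi il)\ge\omega(\zeta-2\pi in)=\omega(\zeta).
$$
Hence $U\le D$ in the wider strip $|t|<\pi n+\pi$. By the strong maximum principle, $U=D$ throughout that strip minus the ray. This contradicts $U\le\omega\to0$ as $\sigma\to0$. Letting $a\to0$ gives $[F]\le-\omega$ for $|t|\le\pi n$.

By Lagrange interpolation, $g_j(\zeta)$ is a combination of the values $F(\zeta+2\pi il)$, $|l|\le q$, with locally bounded coefficients. So, by Lemma 2,
$$
[g_j]\le-\omega(\lambda+2\pi iq)=-(1-2\gamma)
$$
on every interval $[\lambda,R]$. For large $R$ the same holds on $\{R+it:|t|\le\pi\}$, since $\omega\to1$. This gives the required bound on these two compact sets. The maximum modulus principle in the variable $e^{-\zeta}$ extends it to $s\ge R$. ∎

Let $\nu_0$ be the sum of unit masses at the $n$ points $\lambda,\Lambda+1,\dots,\Lambda+2q$.

**Lemma 4.** *Let $\varepsilon>0$. For all small $\eta$ there are $\theta,\tilde\theta\in[1,2]$ and measures $\nu,\tilde\nu$ on $\{\lambda\}\cup[\Lambda,\infty)$, each consisting of $O(\ln(1/\eta))$ atoms, such that:*

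1. *$|\theta-\tilde\theta|\ge\eta^{2\gamma+\varepsilon}$;*
2. *both measures dominate $\nu_0/2$ and have $2q$-th moment at most $1+2\int s^{2q}d\nu_0$;*
3. *$c_{j,0}(\theta,\nu)=c_{j,0}(\tilde\theta,\tilde\nu)$ for all $j$, and $\sum_{j,k}|c_{j,k}(\theta,\nu)-c_{j,k}(\tilde\theta,\tilde\nu)|=O(\eta)$.*

**Proof.** It may be assumed that $\varepsilon<1-2\gamma$. Put $\Delta=\eta^{2\gamma+\varepsilon}$, $\theta=1+\Delta$ and $\tilde\theta=1$. Let $\rho,\tilde\rho$ range over the finitely supported nonnegative measures on $[\Lambda,\infty)$ with $2q$-th moment at most $1$. The arrays
$$
c(\theta,\nu_0+\rho)-c(1,\nu_0+\tilde\rho)
$$
form a convex subset of $\ell^1$.

Suppose that this set misses the open ball of radius $\eta$ about zero. The Hahn–Banach theorem gives $g_{j,k}\in[-1,1]$ such that, in the notation of Lemma 3,
$$
\int E\,d(\nu_0+\rho)+\int F\,d(\rho-\tilde\rho)\ge\eta,\qquad E(s)=\sum_j(\theta^{-j}-1)s^jg_j(s),
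$$
for all $\rho,\tilde\rho$. Let $S=\sup_{s\ge\Lambda}s^{-2q}|F(s)|$, which is finite. Lemma 3 gives
$$
|E(s)|\le C\Delta s^{2q}(\eta+S)^{1-2\gamma-\varepsilon/2},\qquad s\ge\lambda.
$$
By placing a single atom in $\rho$ or in $\tilde\rho$, the integral of $F$ can be made arbitrarily close to $-S$. Therefore $\eta+S\le C'\Delta(\eta+S)^{1-2\gamma-\varepsilon/2}$. This implies $\eta^{2\gamma+\varepsilon/2}\le C'\Delta$, which is false for small $\eta$.

Hence some pair $\rho,\tilde\rho$ gives a distance below $\eta$. Let $k_0=\lceil\Lambda^{-1}\ln(1/\eta)\rceil$. By Carathéodory's theorem, each of these measures can be replaced by one with at most $n(k_0+1)$ atoms and the same $c_{j,k}$ for $k\le k_0$. The terms with $k>k_0$ contribute $O(e^{-\Lambda k_0})=O(\eta)$.

Put $\nu=\nu_0+\rho$. Obtain $\tilde\nu$ from $\nu_0+\tilde\rho$ by changing the masses at the $n$ atoms of $\nu_0$ so that the $n$ numbers $c_{j,0}$ agree. This is a fixed Vandermonde system, so the changes are $O(\eta)$. ∎

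### 3.2 The minimax bound

**Theorem 5.** *Let $0<\lambda<\Lambda$ and $q\ge1$. There is $K_0=K_0(\lambda,\Lambda,q)$ such that, for $K\ge K_0$, every $\varepsilon>0$ and every sequence of path-local estimators $\hat\theta_M$,*
$$
\liminf_{M\to\infty}\ \sup_{(f,G,\theta)\in\mathcal C}P\big(|\hat\theta_M-\theta|\ge M^{-\gamma-\varepsilon}\big)\ge\tfrac12 .
$$
*The supremum may be restricted to models of dimension $O(\ln M)$.*

**Proof.** *Step 1: two linear equations.* Choose $0<a<\min(\lambda/2,1)$ so small that $\lambda'=\lambda-a$ and $\Lambda'=\Lambda+a$ satisfy $\gamma_q(\lambda',\Lambda')\le\gamma+\varepsilon/4$. This is possible by (5) and the continuity of $\omega$. Apply Lemma 4 to $\lambda',\Lambda',\varepsilon/2$ and $\eta=M^{-1/2}/\ln M$. For large $M$,
$$
|\theta-\tilde\theta|\ge2M^{-\gamma-\varepsilon}. \tag{8}
$$

The construction is described for $(\theta,\nu)$ and is repeated for $(\tilde\theta,\tilde\nu)$. Let $\nu$ have masses $p_l$ at the points $s_l$, $1\le l\le d$. By adding points $s_l=\Lambda'$ with zero mass, $d$ is made the same in both cases. Consider the Ornstein–Uhlenbeck process with standard Gaussian invariant law $\mu$ and
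$$
B=-\sum_l\frac{s_l}{\theta}\big(\partial_l^2-\xi_l\partial_l\big),\qquad
\psi_j=\sum_l\Big(\frac{s_l}\theta\Big)^j\sqrt{p_l}\,\xi_l .
$$
Then $\psi_j=B^j\psi_0$, and $\psi_0$ has spectral measure $\nu$.

Let $Y$ be the centred Gaussian vector of the values of $(\psi_0,\dots,\psi_q)$ at the $M$ sampling times. Its covariance is
$$
\Sigma=\sum_lp_l\,\big(e^{-s_l|k-k'|}\big)_{k,k'}\otimes b_lb_l^\top,\qquad b_l=\big((s_l/\theta)^j\big)_{0\le j\le q}.
$$
The first factor is at least $\tanh(s_l/2)I$, and the vectors $b_l$ of the atoms of $\nu_0$ span $\mathbb R^{q+1}$. So $\Sigma,\tilde\Sigma\ge cI$ with $c>0$ independent of $M$. By Lemma 4, $\|\Sigma-\tilde\Sigma\|_{HS}^2=O(M\eta^2)$. The Gaussian formula for relative entropy and Pinsker's inequality give
$$
d_{TV}(Y,\tilde Y)=O(\sqrt M\eta)\to0. \tag{9}
$$

*Step 2: common coordinates.* On linear forms use the scalar product $\langle\phi,\phi'\rangle=\mu(\phi B\phi')$. Let $v=(\psi_0,\dots,\psi_{q-1})$, with Gram matrix $\Gamma=(c_{j+l+1,0})_{j,l<q}$. Choose an orthonormal basis $u=(u^1,\dots,u^{d-q})$ of the orthogonal complement such that
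$$
\psi_q=b\cdot v+\kappa u^1,\qquad\kappa>0.
$$
Note that $d-q\ge2$. Both $\Gamma$ and $b$ are determined by the $c_{j,0}$, $j\le2q$, so they are the same in the two cases.

In the coordinates $(v,u)$, whose first component is $\psi_0$,
$$
B=-e^{V}\operatorname{div}(e^{-V}\mathbb G\nabla),\qquad\mathbb G=\operatorname{diag}(\Gamma,I),
$$
where $V$ is the quadratic form with $\mu\propto e^{-V}$. Applying $B$ to $v$ gives $\Gamma\nabla_vV=Jv+\kappa u^1\mathbf e$. Here $\mathbf e$ is the last unit vector of $\mathbb R^q$ and $Jv=(\psi_1,\dots,\psi_{q-1},b\cdot v)$. Hence
$$
V(v,u)=\tfrac12v\cdot\Gamma^{-1}Jv+\kappa u^1\,v\cdot\Gamma^{-1}\mathbf e+V(0,u).
$$
The matrix $J$ is common to both cases. Its eigenvalues are positive because $\Gamma^{-1}J$ is positive definite.

*Step 3: flattening the potential.* From now on $M$ is fixed and an auxiliary number $r$ tends to $0$. Put $R=r^{-1/4}$, and consider the cubes of the grid $r\mathbb Z^{d-q}$ contained in $[-R,R]^{d-q}$. The *core* of such a cube $C$ is the concentric closed cube of side $r-r^2$. Let $u_C$ be its centre, and let $\alpha_C$ be $\kappa u_C^1$ rounded down to a multiple of $\sqrt r$.

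Take smooth cutoffs with values in $[0,1]$. The function $\chi(v)$ is $1$ for $|v|\le1$ and $0$ for $|v|\ge2$. The function $\chi_C(u)$ is $1$ near the core of $C$, is supported inside $C$, and has $l$-th derivatives $O(r^{-2l})$. Define
$$
V_C(v)=\tfrac12v\cdot\Gamma^{-1}Jv+\alpha_C\,v\cdot\Gamma^{-1}\mathbf e+V(0,u_C),\qquad
V_r=V+\chi(v/R)\sum_C\chi_C(u)(V_C-V).
$$
Let $B_r$ and $\mu_r$ be obtained by replacing $V$ with $V_r$. For $|v|<R$ and $u$ near the core of $C$, the new coefficients are
$$
f=-\delta^{-1}(Jv+\alpha_C\mathbf e,\ 0),\qquad G=(2\mathbb G/\delta)^{1/2}. \tag{10}
$$

Since $\sup|V_r-V|=O(r^{1/4})$, the density $m_r=d\mu_r/d\mu$ tends uniformly to $1$. By the min–max principle, the ratios of corresponding nonzero eigenvalues of $B_r$ and $B$ tend uniformly to $1$. Moreover, $\phi=(1+B_r)^{-1}g$ is characterized by
$$
\int(\phi\phi'+\nabla\phi\cdot\mathbb G\nabla\phi')\,m_r\,d\mu=\int g\phi'\,m_r\,d\mu\qquad\text{for all }\phi'\in H^1(\mu).
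$$
It follows that the self-adjoint operators $m_r^{1/2}B_rm_r^{-1/2}$ on $L^2(\mu)$ converge to $B$ in the norm resolvent sense. The corresponding transition operators converge in norm and have bounded traces, so they converge in Hilbert–Schmidt norm. Thus the joint densities of two consecutive observations converge in $L^1$. By the Markov property, the laws of the $M$ observations converge in total variation.

The conditions of the class can now be checked for small $r$.

- The nonzero eigenvalues of $\theta B$ below $\Lambda'$ are multiples of $\lambda'$ and are simple. The eigenvalue comparison therefore gives (C1).
- The spectral projections near the isolated eigenvalue $\lambda'$ converge. So the new spectral measure gives mass at least $1/4$ to $(0,\lambda]$, which is (C3).
- On $|v|<R$ one has $B_r^j\psi_0=\psi_j$ for $j<q$ and $B_r^q\psi_0=\psi_q+O(\sqrt r)$. Elsewhere the differences are bounded by a power of $1/r$, while $\mu(|v|\ge R)\le Ce^{-cR^2}$. So the fourth moments tend to $3c_{2j,0}^2$, and Lemma 4 gives (C2).

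The resulting constant $K_0$ depends only on $\lambda,\Lambda,q$.

*Step 4: permuting the cubes.* For each permutation $\Pi$ of the cubes there is a smooth compactly supported isotopy $(\varphi_t)_{0\le t\le1}$ of $\mathbb R^{d-q}$, starting at the identity, such that near each core $\varphi_1$ is the translation taking $C$ to $\Pi(C)$. To construct it, shrink a neighbourhood of each core towards its centre, translate the small sets one at a time along paths avoiding the others, and expand them again. Such paths exist because $d-q\ge2$.

Transform the flattened diffusion by the diffeomorphism
$$
\Phi_\Pi(v,u)=\big(v,\varphi_{\chi(v/R)}(u)\big).
$$
This map is the identity outside a compact set and preserves the first coordinate. By Itô's formula the result is again a model, with the same spectrum, spectral measure and fourth moments. So it belongs to $\mathcal C$. Its coefficients are given by (10) for $|v|<R$ and $u$ near the core of $\Pi(C)$.

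*Step 5: the information available.* Let $(v_k,u_k)$ be the sampled flattened process, so that $z_k=\Phi_\Pi(v_k,u_k)$. Let $\mathcal G$ be the event that the $u_k$ lie in the cores of distinct cubes $C_k$ and that $|v_k|+|\alpha_k|\le\sqrt R$ for all $k$, where $\alpha_k=\alpha_{C_k}$. Then $P(\mathcal G)\to1$ as $r\to0$.

On $\mathcal G$, for small $r$, the orbit of (10) from $z_k$ keeps its second component fixed and remains in $|v|<R$. Since the drift is affine near this orbit, the recursion (3) is exact, and all its nodes lie on the orbit. The coefficients near $\mathcal P(z_k)$ are therefore determined by $z_k$ and $\alpha_k$, in the same way for both cases and all $\Pi$. Only finitely many models are involved. So Definition 1 provides a single measurable function $\Theta$ with
$$
\hat\theta_M=\Theta(Z,\alpha_0,\dots,\alpha_{M-1})\quad\text{on }\mathcal G .
$$

Now draw $\Pi$ uniformly, independently of the process. On $\mathcal G$, the cubes $\Pi(C_k)$ form a uniform sample without replacement, independent of the $(v_k,u_k)$. By Step 3, the joint density of the $(v_k,u_k)$ is within $o(1)$ in $L^1$ of the Gaussian density. That density is in turn within $o(1)$ of its average over products of cubes in the variables $u_k$, under which the offsets $u_k-u_{C_k}$ are uniform and independent of the $(v_k,C_k)$. Finally, with probability tending to one, $\alpha_k$ equals $\kappa u_k^1$ rounded down to a multiple of $\sqrt r$, and $\kappa u^1=\psi_q-b\cdot v$.

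Thus, up to $o(1)$ in total variation, $(Z,\alpha_0,\dots,\alpha_{M-1})$ is generated from $Y$ as follows: keep the $v_k$, round $\psi_q-b\cdot v$, and draw uniform points in $M$ distinct random cubes. This procedure is the same in both cases. By (9), if $r=r(M)$ is small enough, the total variation distance between the two mixture laws of $\hat\theta_M$ tends to zero.

By (8), no value is at distance less than $M^{-\gamma-\varepsilon}$ from both $\theta$ and $\tilde\theta$. The two averaged error probabilities therefore add up to at least $1-o(1)$. For one of the cases and some $\Pi$, the error probability is at least $1/2-o(1)$. ∎

Theorem 5 applies however much computation is done along the mean paths. Note that the models in its proof have growing dimension and rapidly varying coefficients. It makes no assertion about classes with fixed dimension and uniformly bounded derivatives.

## 4 Order-$q$ covariance estimator

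For $0\le j\le2q$ and $0\le k\le\ln^2M$, let $\hat c_{j,k}$ be the sample covariance of the pairs
$$
\big(\psi_{\lfloor j/2\rfloor}(z_l),\ \psi_{\lceil j/2\rceil}(z_{l+k})\big),\qquad 0\le l<M-k.
$$
Put $\hat c_{j,k}=0$ for larger $k$.

**Definition 6.** The *order-$q$ covariance estimator* $\hat\theta_{M,q}$ is the smallest minimizer, over $\vartheta\in\{1,1+1/M,\dots,2\}$, of
$$
\inf_{\tilde\nu}\ \sup_{j,k}\big|\hat c_{j,k}-c_{j,k}(\vartheta,\tilde\nu)\big| ,
$$
where $\tilde\nu$ ranges over the finite nonnegative measures on $[0,\infty)$ with finite $2q$-th moment.

This estimator is path-local and does not depend on $\lambda,\Lambda,K$. For each $\vartheta$, the inner problem is a linear program over measures. For $q=1$ the estimator uses only the numbers $z_k^1$ and $f^1(z_k)$, which the Euler estimator also requires.

### 4.1 Stability

**Theorem 7.** *Fix $q,\lambda,\Lambda,K$ and $\varepsilon>0$. There is $\eta_0>0$ with the following property. Let $(\theta,\nu)$ come from an element of $\mathcal C$, let $\tilde\theta\in[1,2]$, and let $\tilde\nu$ be as in Definition 6. If*
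$$
\sup_{j,k}|c_{j,k}(\theta,\nu)-c_{j,k}(\tilde\theta,\tilde\nu)|\le\eta,\qquad 0<\eta\le\eta_0,
$$
*then $|\theta-\tilde\theta|\le\eta^{2\gamma-\varepsilon}$.*

**Proof.** Suppose that there are counterexamples with $\eta_m=e^{-N_m}\to0$. The index $m$ is omitted where possible. Put $\tau=\tilde\theta/\theta$. After passing to a subsequence,
$$
N_m^{-1}\ln|\tau-1|\to-b,\qquad0\le b\le2\gamma-\varepsilon,
$$
and the atoms of $\nu$ below $\Lambda$ are constant in number and have convergent locations. By (C1) and (C3), one of them may be assumed to have mass at least $K^{-2}$ and limit $s_*\in[1/K,\lambda]$. The moments of $\nu$ and $\tilde\nu$ up to order $2q$ are bounded.

*Step 1: generating functions.* For a polynomial $p$ of degree at most $2q$, define
$$
T_\zeta(p)=\int\frac{p(\tau s)}{1-e^{\zeta-s}}\,\nu(ds)-\int\frac{p(s)}{1-e^{\zeta-s}}\,\tilde\nu(ds).
$$
This function of $\zeta$ has period $2\pi i$ and is locally bounded in $L^1$, uniformly in $m$. For $\sigma<0$,
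$$
T_\zeta(y^j)=\tilde\theta^{\,j}\sum_{k\ge0}\big(c_{j,k}(\theta,\nu)-c_{j,k}(\tilde\theta,\tilde\nu)\big)e^{k\zeta}.
$$
Introduce the nodes
$$
\zeta_0=\zeta,\qquad\zeta_{2l-1}=\zeta-2\pi il,\qquad\zeta_{2l}=\zeta+2\pi il\qquad(1\le l\le q).
$$
For $0\le j\le2q$, put
$$
p_{j,\zeta}(y)=\prod_{l<j}(y-\zeta_l),\qquad\Psi_j(\zeta)=Q(\zeta)\,T_\zeta(p_{j,\zeta}),\qquad Q(\zeta)=\prod_s(e^{-\zeta}-e^{-s})^2,
$$
where the last product runs over the atoms of $\nu$ below $\Lambda$. Then $[\Psi_j]\le0$ everywhere, and $[\Psi_j]\le-1$ for $\sigma<0$.

Each $\Psi_j$ is holomorphic for $0<t<2\pi$. When $j\ge1$, the factor $s-\zeta$ in $p_{j,\zeta}(s)$ cancels the pole of the kernel, so the integral against $\tilde\nu$ is holomorphic for $|t|<2\pi$.

Fix $0<a<\varepsilon\Lambda$, and define
$$
\Omega_j(\zeta)=\omega_{\Lambda+a}(\zeta_j+a),\qquad U_j=[\Psi_j]+1-\Omega_j,\qquad D=\max_j\sup_{\mathcal S}U_j,
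$$
where $\mathcal S=\{\sigma\ge-a,\ 0\le t\le\pi\}$. On $\mathcal S$, the numbers $|\operatorname{Im}\zeta_j|$ are nondecreasing in $j$ and at most $\pi n$. Hence $\Omega_0\ge\dots\ge\Omega_{2q}$ there. Also $U_j\le0$ for $\sigma=-a$, and $U_j\le1-\Omega_j\to0$ as $\sigma\to\infty$.

*Step 2: $D$ is positive.* Take a small circle around $s_*$ whose closed disc contains no other limit of atoms and misses $[\Lambda,\infty)$. At an atom $s$ inside it, $T_\zeta(p_{2q,\zeta})$ has residue
$$
-\nu(\{s\})\,(\tau-1)s\prod_{l=1}^q\big((\tau-1)^2s^2+4\pi^2l^2\big).
$$
These residues have a common sign, so the contour integral has modulus at least $c|\tau-1|$. For large $m$, $|Q|$ is bounded away from zero on the circle. Thus $[\Psi_{2q}]\ge-b$ somewhere on each such circle, and by upper semicontinuity $[\Psi_{2q}](s_*)\ge-b$. Lemma 2 now gives
$$
D\ge1-b-\Omega_{2q}(s_*)\ge2\gamma-b-a/\Lambda>0.
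$$
In particular, $D$ is attained. The strict monotonicity in Lemma 2 also yields
$$
D-1+\Omega_j(s)>-b\qquad\text{for all }j\text{ and all real }s\ge\Lambda. \tag{11}
$$

*Step 3: reflection in the edges.* Let $\zeta^*$ be the reflection of $\zeta$ in one of the lines $t=0$ or $t=\pi$. The conjugates of the nodes of $\zeta^*$ are the nodes of $\zeta$ with certain pairs exchanged.

- For $t=0$, the pairs are $(1,2),\dots,(2q-1,2q)$, and the index $0$ is unpaired.
- For $t=\pi$, the pairs are $(0,1),\dots,(2q-2,2q-1)$. The unpaired node $\zeta_{2q}$ is shifted by the period $-2\pi in$ of $\omega$.

Since the measures are real, $Q(\zeta^*)T_{\zeta^*}(p)$ is the conjugate of $Q(\zeta)T_\zeta(\bar p)$, where $\bar p$ has the conjugate coefficients. So $U_j(\zeta^*)=U_j(\zeta)$ for an unpaired index. For a pair $(j-1,j)$,
$$
\overline{\Psi_j(\zeta^*)}=\Psi_j(\zeta)+(\zeta_{j-1}-\zeta_j)\Psi_{j-1}(\zeta),\qquad\Omega_j(\zeta^*)=\Omega_{j-1}(\zeta),
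$$
where $\zeta_{j-1}-\zeta_j$ is a nonzero constant. Because $\Omega_{j-1}\ge\Omega_j$ on $\mathcal S$, this implies $U_j(\zeta^*)\le D$ for $\zeta\in\mathcal S$. On the edge itself, solving the identity for $\Psi_{j-1}$ gives $U_{j-1}\le U_j$.

Let $j$ be the largest index for which $U_j$ attains $D$ on $\mathcal S$, and let $X$ be the compact set where it does so. At a point of $X$ on an edge, $j$ cannot be the lower member of a pair. Hence $U_j\le D$ in a full neighbourhood of every point of $X$.

If $X$ contained a point with $0<t\le\pi$, the strong maximum principle would give $U_j=D$ throughout the interior of $\mathcal S$. By upper semicontinuity, this contradicts $U_j\le0$ on $\sigma=-a$. Therefore $X$ lies on the real axis.

*Step 4: the case $j\ge1$.* Let $s_0\in X$. The function $\Omega_j$ is harmonic near $s_0$. If $s_0<\Lambda$, then $\Psi_j$ is holomorphic near $s_0$, because $Q$ cancels the remaining poles. Thus $U_j=D$ near $s_0$, contrary to Step 3.

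If $s_0\ge\Lambda$, write $\Psi_j=H+E$, where $H$ is obtained by replacing $\tau$ with $1$. Then $H$ is holomorphic near $s_0$, and $[E]\le-b$. By (11), $[H]\le D-1+\Omega_j$ near $s_0$, with equality at $s_0$. The maximum principle gives equality in a neighbourhood. Using (11) again, $U_j=D$ there, which is the same contradiction.

*Step 5: the case $j=0$.* Here the positivity of $\tilde\nu$ is used. On $[\Lambda,\infty)$ one has $\Omega_0=1$ and $U_0\le0$, so $X$ is a compact subset of $(-a,\Lambda)$.

On the rectangle $W=\{-a<\sigma<\Lambda,\ |t|<\pi\}$, choose a holomorphic function $\phi$, real on the real axis, with $\operatorname{Re}\phi=D-1+\Omega_0$. Put $F_m=e^{-N_m\phi}\Psi_0$. Then $[F]=U_0-D$ is zero on $X$ and negative on $W\setminus X$. In the sense of distributions on $W$,
$$
\bar\partial F_m=\pi\,Q\,e^{-N_m\phi}\,\tilde\nu\ \ge0 .
$$
Let $\chi\ge0$ be smooth, compactly supported in $W$ and equal to $1$ near $X$. The measure
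$$
\bar\partial(\chi F_m)=\chi\,\bar\partial F_m+F_m\,\bar\partial\chi
$$
has total integral zero, and its first term is nonnegative. Its total variation is therefore at most $2\int|F_m\bar\partial\chi|$. This is exponentially small in $N_m$, since $[F]<0$ on the support of $\bar\partial\chi$.

The function $\chi F_m$ is the convolution of that measure with the locally integrable kernel $1/(\pi\zeta)$. So $\int|\chi F_m|$ is exponentially small as well. This contradicts $[F]=0$ on $X$ and concludes the proof. ∎

By Lemma 4, the exponent $2\gamma$ in Theorem 7 cannot be increased when $K$ is large.

### 4.2 Asymptotic properties

**Theorem 8.** *For all $0<\lambda<\Lambda$, $q\ge1$, $K\ge1$ and $\varepsilon>0$,*
$$
\lim_{M\to\infty}\ \sup_{(f,G,\theta)\in\mathcal C}P\big(|\hat\theta_{M,q}-\theta|\ge M^{-\gamma+\varepsilon}\big)=0 .
$$

**Proof.** By (C2), the products entering $\hat c_{j,k}$ have bounded second moments. By (C1) and the Markov property, two of them whose indices differ by $l>k$ have correlation at most $e^{-(l-k)/K}$ in absolute value. The sample means are treated in the same way. Hence, for $k\le\ln^2M$,
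$$
E|\hat c_{j,k}-c_{j,k}(\theta,\nu)|\le C\sqrt{(k+1)/M}.
$$
For larger $k$, one has $c_{j,k}(\theta,\nu)\le Ce^{-k/K}$. Summing over the first range and using Markov's inequality shows that
$$
\sup_{j,k}|\hat c_{j,k}-c_{j,k}(\theta,\nu)|\le M^{-1/2}\ln^4M
$$
with probability tending to one, uniformly on $\mathcal C$.

Replacing $\theta$ by the nearest grid point changes the array $c(\theta,\nu)$ by $O(1/M)$. So, on this event and for large $M$, there is a measure $\tilde\nu$ such that
$$
\sup_{j,k}|c_{j,k}(\hat\theta_{M,q},\tilde\nu)-c_{j,k}(\theta,\nu)|\le3M^{-1/2}\ln^4M .
$$
The assertion follows from Theorem 7. ∎

**Corollary 9.** *Fix $\theta\in[1,2]$ and a model whose generator has compact resolvent and for which $x^1,f^1\in L^4(\mu)$. Then $\hat\theta_{M,1}-\theta=o_P(M^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

**Proof.** Choose $\lambda$ with $\nu((0,\lambda])>0$. For every $\Lambda>\lambda$, the triple $(f,G,\theta)$ belongs to $\mathcal C_1(\lambda,\Lambda,K)$ for some $K$. By (6), $\gamma\to1/2$ as $\Lambda\to\infty$. ∎

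Theorems 5 and 8 identify $\gamma$ as the minimax exponent, and the bounds (6) show its size. If the lag equals the relaxation time of the slow mode, so that $\lambda=1$, then $\gamma_1>0.43$ for every $\Lambda>1$. If the lag grows, so that $\lambda$ and $\Lambda$ tend to infinity in a fixed ratio, then $\gamma\to(1-\lambda/\Lambda)/2$. This limit is close to zero when the slow mode is poorly separated from the others.

## 5 Comparison with exact and Local Linear moments

The loss in Theorem 5 is due to the restricted access to the coefficients. When $(f,G)$ is known everywhere, so is the lag-one autocovariance of $x^1$ as a function of a trial speed $\vartheta$, namely
$$
\vartheta\mapsto\int e^{-s\vartheta/\theta}\,\nu(ds).
$$
By (C1) and (C3), its derivative on $[1,2]$ is at most $-e^{-2\lambda}/(2K^2)$. Choosing the $\vartheta$ for which it is closest to $\hat c_{0,1}$ therefore gives an error $O_P(M^{-1/2})$, uniformly on $\mathcal C$.

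This may seem to conflict with Jimenez (2012a, Section 4), where the LL moments are stated to converge to the exact ones as the stepsize decreases. For nonlinear equations that statement fails in general. Take $d=1$, $G=1$ and $f(x)=-x+g(x)$, with $g\ge0$ smooth, nonzero and supported in $[1,2]$. Starting from $z=0$, all the nodes (3) are zero for every stepsize, whereas
$$
E\big(x(\delta)\mid x(0)=0\big)=\theta\int_0^\delta e^{-\theta(\delta-t)}E\big(g(x(t))\mid x(0)=0\big)\,dt>0 .
$$
The weak convergence invoked there concerns the scheme linearized at its random state (Jimenez 2012b, Definition 2). The moment recursion is linearized at the conditional mean instead (Definition 6 of the same paper). Neither this example nor Theorem 5 restricts estimators built from the true moments of a convergent scheme, since those moments depend on the coefficients away from the mean paths.

## 6 Conclusions

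The estimation of the speed of a reversible diffusion at a fixed lag was studied under conditions (C1)–(C3), with $K$ large and with no common bound on dimension or smoothness. It was shown that:

1. no estimator that reads the coefficients only near the observations and their mean paths has a uniform rate exponent larger than the number $\gamma<1/2$ in (4);
2. this exponent is attained, without knowledge of the spectrum, by an estimator that takes no steps between observations;
3. unrestricted access to the coefficients gives the rate $M^{-1/2}$ on the same class.

The factor $M^{o(1)}$ in the minimax rate was not determined, nor was the best rate under a common Lipschitz bound on the coefficients.
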